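# THE LOGIC OF INFORMATION SYSTEMS AT FINITE RESOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Information systems with two hypotheses form a lattice under dominance. So do the systems that can be read from a frequency table with $N$ cases under each hypothesis. No algorithm decides whether a lattice identity holds for such tables for every $N$, even when the identity is known to hold for unrestricted systems. The same is true for the majorization lattices of probability vectors of length $N$, and for the dominance lattices of partitions of $N$. Hence none of the three families has a finite, or even recursively enumerable, basis of identities. For unrestricted two-hypothesis systems the identities are decidable, and the problem is complete for the universal theory of the reals.

## Frequency Tables

A diagnostic test is usually known through counts. It is tried on $N$ patients who have a disease and $N$ who do not, and the results are tabulated. The table defines an information system (IS), with:

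a. Two hypotheses, $e$ and $\bar e$.

b. A finite set of observations $i$.

c. Conditional probabilities $P(i\mid e)$ and $P(i\mid\bar e)$, which here are multiples of $1/N$.

Dalkey [1987] proposed a logic whose elements are IS with two hypotheses and arbitrary real probabilities. The sum $P+Q$ is the least informative system that dominates both $P$ and $Q$. The product $P\cdot Q$ is the most informative system that both dominate. He listed laws that these operations share with Boolean algebra, and noted that distributivity is lost.

Which laws of this logic survive when every system, including the intermediate results, must be a table? It turns out that no algorithm can tell.

## Dominance

Fix a prior that gives both hypotheses positive probability, and identify systems that dominate each other. Lay the vectors $(P(i\mid\bar e),P(i\mid e))$ end to end in order of decreasing slope. The result is Dalkey's canonical curve, with the axes chosen as for an ROC curve. One system dominates another exactly when its curve is nowhere lower [Blackwell, 1953; Bertschinger and Rauh, 2014].

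Dalkey's lattice $L$ thus consists of the concave, piecewise linear functions $C:[0,1]\to[0,1]$ with $C(1)=1$. Its sum is the least concave majorant, and its product is the pointwise minimum.

Magnify the unit square by a factor $N$. There are three natural ways to limit the resolution, and each gives a lattice under dominance.

a. **Tables, $T_N$.** All conditional probabilities are multiples of $1/N$, so the vertices of the curve are integer points. The sum is Dalkey's sum, the ROC convex hull [Provost and Fawcett, 2001]. The product is the upper hull of the integer points lying on or under both curves.

b. **Equiprobable observations, $M_N$.** There are $N$ observations, equally likely under $\bar e$ and arbitrarily distributed under $e$. Thus $C(0)=0$ and the vertices have integer abscissae. This is the majorization lattice [Cicalese and Vaccaro, 2002]. The sum is Dalkey's sum. The product takes the minimum at the integers and interpolates linearly.

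c. **Both restrictions, $D_N$.** These are the curves of $M_N$ with integer values at the integers. Their increments form a partition of $N$, so $D_N$ is the dominance lattice of integer partitions [Brylawski, 1973]. The product is that of $M_N$. The sum is the least curve of $D_N$ above both summands.

Rounding does change the operations. For $N=3$, let $P$ have count vectors $(0,1),(3,2)$ and let $Q$ have $(2,3),(1,0)$. Their curves cross at $(6/5,9/5)$, so their product in $L$ is informative. Their product in $T_3$ is the diagonal, which carries no information.

## Laws

A *term* is built from variables by sums and products. Its *depth* is the number of nested levels, a sum or product of any length counting as one level. An inequality $s\le t$ *holds* in a lattice if it is true for all values of the variables. It is equivalent to the identity $s+t=t$. A *law* of a family of lattices is an inequality that holds in every member.

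The main result follows. All proofs are deferred to the Appendix.

**Theorem 1:**
> From a polynomial $F$ with integer coefficients, one can effectively construct an inequality between terms of depth at most seven such that:
>
> a. It holds in $L$.
>
> b. If $F$ has no zero in positive integers, it holds in $T_N$, $M_N$ and $D_N$ for every $N$.
>
> c. If $F$ has such a zero, it fails in each of $T_N$, $M_N$ and $D_N$ for all sufficiently large $N$.

**Corollary 1:**
> For each of the families $(T_N)$, $(M_N)$, $(D_N)$, the set of laws is undecidable, and in fact $\Pi^0_1$-complete. It has no recursively enumerable basis. No computable function of an inequality bounds the first $N$ at which it fails, if it fails at all.

The number of variables grows with $F$, and $N$ is unbounded. For any one value of $N$ the question is decidable.

The closest earlier result known to me points the other way. Santocanale and Wehrung [2018] proved that the laws of the weak orders on permutations, and of the Tamari lattices, are decidable. Huhn [1988] and Bergman [2005] found laws that distinguish lattices of convex sets of different dimensions. Tressl [2016] interpreted arithmetic in the full first-order theory of lattices of convex sets. Freese [1980] proved that the laws of modular lattices are undecidable. I know of no earlier solution of the decision problem for any of the three families above.

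## Arithmetic

An identity has no premises, so it cannot simply postulate a coordinate frame. The proof obtains one in three steps.

First, a failure of a suitably nested inequality is made to produce points and lines with any prescribed pattern of "above" and "below".

Second, such patterns are used to express linear inequalities and signs of determinants. This step is in the tradition of von Staudt's constructions and their use by Mnëv [1988] and Shor [1991]. The additional difficulty is that all auxiliary points must have integer abscissae.

Third, a single rounded product asserts that a certain parallelogram contains no grid point. This forces one coordinate of every grid point to be an integer. Strict inequalities between integers then express Diophantine equations.

## Unrestricted Systems

The third step has no counterpart in $L$, and there the outcome is different. Let $\forall\mathbb R$ be the class of problems reducible in polynomial time to the truth of universal sentences about the ordered field of reals.

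**Theorem 2:**
> Whether an inequality holds in $L$ is decidable, and the problem is $\forall\mathbb R$-complete. It remains complete for terms of depth at most seven.

Herrmann and Ziegler [2016] obtained completeness results of this kind for lattices of subspaces.

To summarize: the laws of Dalkey's two-hypothesis logic can be checked mechanically, but no sound effective calculus derives all the laws of its tabular version. Computing an individual sum remains easy. I do not know whether undecidability persists with a fixed number of variables.

# APPENDIX

Lines are non-vertical and are identified with affine functions. The slope of $\ell$ is $k_\ell$, and a point is $p=(x_p,y_p)$. Write $p>\ell$ if $p$ is strictly above $\ell$, and similarly $p<\ell$ and $p\le\ell$.

Let $K$ be $T_N$, $M_N$, $D_N$, or $L$ magnified by $N$. Its *grid* $\Gamma$ is the group $\mathbb Z^2$ for $T_N$ and $D_N$, $\mathbb Z\times\mathbb R$ for $M_N$, and $\mathbb R^2$ for $L$. For a curve $C$, write $p\in C$ if $p\in\Gamma$, $0\le x_p\le N$ and $y_p\le C(x_p)$. Write $C\le\ell$ if this holds throughout $[0,N]$.

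In $D_N$, call a line *admissible* if its slope and intercept are nonnegative integers. In the other lattices all lines are admissible. Four facts will be used.

- **(F1)** $p\in C\cdot C'$ if and only if $p\in C$ and $p\in C'$.
- **(F2)** If $\ell$ is admissible and $C,C'\le\ell$, then $C+C'\le\ell$.
- **(F3)** If $C$ somewhere exceeds a line or another curve, it does so at one of its own vertices, and these lie in $\Gamma$.
- **(F4)** If $p\in\Gamma$, $0\le x_p\le N$ and $p\notin C$, there is an admissible $\ell$ with $C\le\ell$ and $p>\ell$.

F1 follows from the descriptions of the products, and F3 from concavity. For F4, extend an edge of $C$. F2 is immediate except in $D_N$. There, interpolate $\min(Nx,N,\ell(x))$ from the integers. This gives a member of $D_N$ above $C$ and $C'$ and below $\ell$.

### Specifications

A *specification* consists of finitely many point symbols and line symbols, conditions of the forms $p>\ell$ and $p<\ell$, and at most one *gap*. A gap is a triple $(S,S',\ell^*)$ of two nonempty sets of point symbols and a line symbol.

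A *$\Gamma$-solution* assigns points of $\Gamma$ and arbitrary lines to the symbols so that the conditions hold. If there is a gap, no point of $\Gamma\cap\operatorname{conv}S\cap\operatorname{conv}S'$ may lie above $\ell^*$.

Call the points of $\mathbb Z\times\mathbb Q$ and the lines with rational coefficients *standard*. A *standard solution* assigns standard points and lines so that the conditions hold. If there is a gap, there must also be standard lines $g,g'$ with $S<g$, $S'<g'$, and $\min(g,g')\le\ell^*$ at every integer.

*Lemma 1.* From a specification one can construct, in polynomial time, an inequality between terms of depth at most seven such that:

(i) If it fails in $K$, the specification has a $\Gamma$-solution.

(ii) If the specification has a standard solution, it fails in $T_N$, $M_N$ and $D_N$ for all large $N$. If in addition there is no gap, it fails in $L$.

*Proof:* Let the given points be $a_i$ and the given lines $b_j$. Add new symbols to form a tree with root $\ell_0$, in which lines and points alternate. The root has a single child, the point $o$. The remaining edges are:

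- a path $o,\,c_j,\,r_j,\,b_j$ for each $j$;
- a path $o,\,d_i,\,a_i$ for each $i$;
- paths $a_i,\,n_i,\,w_i,\,z_i$ and $a_i,\,n_i',\,w_i',\,z_i'$ for each $i$;
- an edge from $b_j$ to a point $q_{ij}$ for each condition $a_i>b_j$.

Call all symbols *central* except $n_i,w_i,z_i,n_i',w_i',z_i'$. The central symbols form a subtree. Let $B$ consist of the following point-line pairs:

- $(a_i,b_j)$ for each condition $a_i<b_j$;
- $(q_{ij},n_i)$ and $(q_{ij},n_i')$;
- $(w_i,\ell)$ and $(w_i',\ell)$ for each central line $\ell$;
- $(p,z_i)$ and $(p,z_i')$ for each central point $p$;
- $(w_i,n_i')$, $(w_i,z_i')$, $(w_i',n_i)$ and $(w_i',z_i)$.

Take a variable $X_p$ for each point and $Y_\ell$ for each line. Write $\pi$ for "parent of". Working up from the leaves, define

$$s_p=X_p\cdot\prod_{q:\ \pi\pi q=p}(s_q+Y_{\pi q}),$$

$$t_\ell=Y_\ell+\sum_{p:\ (p,\ell)\in B}X_p+\sum_{m:\ \pi\pi m=\ell}t_m\cdot X_{\pi m}.$$

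Empty sums and products are omitted. If there is a gap, give $t_{\ell^*}$ the further summand

$$\Big(\sum_{p\in S}X_p\Big)\cdot\Big(\sum_{p\in S'}X_p\Big).\tag{1}$$

The required inequality is $s_o\le t_{\ell_0}$. Its sides have polynomial size and depths at most four and seven.

*Proof of (i).* Fix values in $K$ at which the inequality fails. Going down the tree, we choose points $p\in s_p$ and admissible lines $\ell\ge t_\ell$, so that on each edge the point is strictly above the line. F3 and F4 supply $o$ and $\ell_0$.

Suppose the point $q$ has parent $\ell$ and grandparent $p$. Then $p\in s_q+Y_\ell$, $Y_\ell\le\ell$ and $p>\ell$. By F2, $s_q\not\le\ell$, and F3 supplies $q$.

Suppose the line $m$ has parent $p$ and grandparent $\ell$. Then $t_m\cdot X_p\le\ell$, $p\in X_p$ and $p>\ell$. By F1, $p\notin t_m$, and F4 supplies $m$.

For $(p,\ell)\in B$ we have $p\in X_p$ and $X_p\le t_\ell\le\ell$, so $p\le\ell$. A grid point in $\operatorname{conv}S\cap\operatorname{conv}S'$ belongs to both factors of (1), by concavity. By F1 it belongs to their product, so it is not above $\ell^*$.

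It remains to recover the conditions $a_i>b_j$. Call $(p,\ell)$ a *flag* if $p>\ell$. Say that two flags $(p,\ell)$ and $(q,m)$ *cross* if $p\le m$ and $q\le\ell$. In that case $m-\ell$ is positive at $x_p$ and negative at $x_q$, so

$$(k_m-k_\ell)(x_p-x_q)>0.\tag{2}$$

Hence two flags that share a point or a line, and that both cross $(q,m)$, have their points on the same side (left or right) of $q$. If all the edges of a subtree cross $(q,m)$, all its points are therefore on the same side of $q$.

Apply this to the central subtree extended by $n_i,w_i,z_i$. By the definition of $B$, all its edges cross $(w_i',z_i')$. So $q_{ij}$ and $w_i$ are on the same side of $w_i'$. Symmetrically, $q_{ij}$ and $w_i'$ are on the same side of $w_i$. Thus the abscissa of $q_{ij}$ lies strictly between those of $w_i$ and $w_i'$.

The flag $(q_{ij},b_j)$ crosses both $(w_i,n_i)$ and $(w_i',n_i')$. By (2), the slope of $b_j$ lies between the slopes of $n_i$ and $n_i'$. So some convex combination $m$ of $n_i$ and $n_i'$ is parallel to $b_j$. Since $q_{ij}>b_j$ and $q_{ij}\le m$, the line $m$ is above $b_j$. Since $a_i$ is above $n_i$ and $n_i'$, it is above $m$. Therefore $a_i>b_j$.

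Finally, raise all the lines slightly. This makes the conditions $a_i<b_j$ strict and preserves the others, including the gap.

*Proof of (ii).* We first extend the standard solution so that on each tree edge the point lies *on* the line, and in each pair of $B$ it lies strictly below.

Put $r_j$ on $b_j$ at abscissa $0$, and put $q_{ij}$ on $b_j$ directly under $a_i$. Choose a standard $o$ whose abscissa differs from all those used so far. This determines $c_j$ and $d_i$. Let $\ell_0$ be any standard line through $o$.

Let the integer $\kappa$ exceed the absolute value of every central slope. Draw $n_i,n_i'$ through $a_i$ with slopes $\kappa,-\kappa$. Set

$$w_i=a_i+(-R,-\kappa R),\qquad w_i'=a_i+(R,-\kappa R).$$

Draw $z_i,z_i'$ through these points with slopes $2\kappa,-2\kappa$. Both lines pass $\kappa R$ above $a_i$. For a large integer $R$, every pair in $B$ is then as required.

Next translate the points and lines vertically, so that on an edge at distance $r$ from the edge $(o,\ell_0)$ the point is $2^r\varepsilon$ above the line. This is possible because the edges form a tree. Move $g,g'$ together with $\ell^*$. For small rational $\varepsilon>0$, the strict inequalities persist.

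For a point $q$ with parent $\ell$ and grandparent $p$, let $\bar q$ be the point of $\ell$ at abscissa $2x_p-x_q$. For a line $m$ with parent $p$ and grandparent $\ell$, let $\bar m$ be the line through $p$ with slope $2k_\ell-k_m$. Because the heights double from each edge to the next, we have, respectively,

$$p=(q+\bar q)/2,\qquad \ell=(m+\bar m)/2.\tag{3}$$

Stretch the picture vertically to clear denominators. Then apply an integer vertical shear and an integer translation. We can thereby arrange that all points are integral with abscissa at least $1$, and that all lines, including the $\bar m$ and $g,g'$, have positive integer slopes and intercepts. These maps preserve every relation established above.

Let $N$ exceed all coordinates of the points. For a set $\mathcal A$ of our lines, let $[\mathcal A]$ be the curve interpolating, from the integers, the minimum of $Nx$, $N$ and the members of $\mathcal A$. This curve is in $D_N$, hence in all four lattices. It lies on or below each member of $\mathcal A$. It contains each of our points that lies on or below all members of $\mathcal A$. Assign

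$$Y_\ell=[\{\ell\}],\qquad X_p=[\{\text{our lines } m \text{ with } p\le m\}].$$

Induction from the leaves gives $p\in s_p$. Indeed, $q\in s_q$ and $\bar q\in Y_{\pi q}$, so $p\in s_q+Y_{\pi q}$ by (3) and concavity. Also $p\in X_p$, and F1 applies.

It also gives $t_\ell\le\ell$. By F2 it suffices to check each summand. This is immediate for $Y_\ell$ and for the pairs in $B$. By (3),

$$t_m\cdot X_{\pi m}\le\min(m,\bar m)\le\ell.$$

The summand (1) lies on or below both $g$ and $g'$. In $T_N$, $M_N$ and $D_N$ its vertices have integer abscissae, so it lies on or below $\ell^*$.

Since $o\in s_o$, $t_{\ell_0}\le\ell_0$ and $o>\ell_0$, the inequality fails. ∎

### Derived conditions

Reserve two line symbols $\lambda,\lambda'$. In a $\Gamma$-solution we may assume $k_{\lambda'}\le k_\lambda$, by reflecting $x\mapsto-x$, which preserves $\Gamma$. In a standard solution they will be the lines $y=\kappa x$ and $y=-\kappa x$, with $\kappa$ chosen last and sufficiently large.

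Say that a relation *can be imposed* if one can add new symbols and conditions so that, with these conventions, the relation holds in every $\Gamma$-solution, and all standard values satisfying it extend to standard values satisfying the new conditions.

A *virtual vector* is a rational combination of point symbols whose coefficients sum to $0$. A *virtual point* is one whose coefficients sum to $1$. For vectors, write $w\prec w'$ if $x_w>0$ and $\det(w,w')>0$.

*Lemma 2.* The relation $w\prec w'$ can be imposed on virtual vectors, and the relation $z>\ell$ can be imposed on a virtual point $z$.

*Proof:* Abbreviate the four conditions $p>\ell$, $p<m$, $q>m$, $q<\ell$ by $\operatorname{Cr}(p,q;\ell,m)$. They imply (2). Each step below uses the earlier ones.

**a. $k_m<k_\ell$.** Add $p,q$ with $\operatorname{Cr}(p,q;\ell,m)$ and $\operatorname{Cr}(p,q;\lambda,\lambda')$. The second forces $x_p<x_q$, and the first then forces $k_m<k_\ell$. Conversely, choose $p$ and $q$ between the two lines, far to the left and far to the right. Every large $\kappa$ then works.

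**b. $x_p<x_q$.** Add $\ell,m$ with $\operatorname{Cr}(p,q;\ell,m)$ and $k_m<k_\ell$. For the converse, use steep lines of opposite slopes that meet at an abscissa between $x_p$ and $x_q$.

In the next three steps $\ell$ is a fixed line symbol and $h(p)=y_p-\ell(x_p)$.

**c. $h(p)<h(q)$.** Add a point $r$ to the right of both, and lines with $k_{m'}<k_\ell<k_m$. Require $p<m$, $r>m$, $r<m'$ and $q>m'$. Since $m-\ell$ increases and $m'-\ell$ decreases, $h(p)<h(r)<h(q)$. Conversely, choose $r$ at an intermediate height and $m,m'$ nearly parallel to $\ell$.

**d. $0<h(p_3)-h(p_2)<h(p_4)-h(p_1)$.** Impose $h(p_2)<h(p_3)$. Add points $q_1,q_2,q_3,q_4$ in left-to-right order, and lines with $k_\ell<k_m<k_{m'}$. Require

$$h(q_1)>h(p_1),\quad h(q_2)<h(p_2),\quad h(q_3)>h(p_3),\quad h(q_4)<h(p_4),$$

$$q_1<m',\quad q_2>m,\quad q_3<m,\quad q_4>m'.$$

Then

$$h(p_3)-h(p_2)<(k_m-k_\ell)(x_{q_3}-x_{q_2})<(k_{m'}-k_\ell)(x_{q_4}-x_{q_1})<h(p_4)-h(p_1).$$

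Conversely, let the two differences be $0<\Delta<\Delta'$. Take a positive integer $R$ with $\Delta/R<\Delta'/(R+2)$, and choose $k_m-k_\ell<k_{m'}-k_\ell$ strictly between these two numbers. Place the $q_i$ at abscissae $-1,0,R,R+1$, with $h(q_i)$ close to $h(p_i)$ on the prescribed side. The slopes then leave room to position $m$ and $m'$.

**e. $\sum_{i=1}^n h(p_i)<\sum_{i=1}^n h(q_i)$**, with repetitions allowed. Add points $r_1,\dots,r_n$, put $r_0=r_n$, and impose

$$0<h(r_i)-h(q_i)<h(r_{i-1})-h(p_i)\qquad(1\le i\le n).$$

Summing gives the relation. Conversely, let $\delta>0$ be the mean of the numbers $h(q_i)-h(p_i)$. Choose $h(r_0)$ large and set $h(r_i)=h(r_{i-1})+h(q_i)-h(p_i)-\delta$. This is consistent with $r_n=r_0$.

For a virtual vector $w=\sum c_ip_i$, put

$$h_\ell(w)=y_w-k_\ell x_w=\sum c_ih(p_i).$$

After clearing denominators, step e imposes either sign on $h_\ell(w)$.

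**f. $z>\ell$.** Add a point $r>\ell$ and impose $h_\ell(z-r)>0$. For the converse, take $r$ just above $\ell$.

**g. $w\prec w'$.** Add lines with $k_m<k_{m'}$, and impose

$$h_m(w)>0>h_{m'}(w),\qquad h_m(w')>0,\qquad h_{m'}(w')>0.$$

The first pair forces $x_w>0$ and $k_m<y_w/x_w<k_{m'}$. Interpolating between the last two gives $y_{w'}-(y_w/x_w)x_{w'}>0$, that is, $\det(w,w')>0$. Conversely, take $k_m$ and $k_{m'}$ close to $y_w/x_w$ on either side. ∎

### The theorems

*Theorem 1.* From $F$ one can construct an inequality of depth at most seven that holds in $L$. It holds in all $T_N,M_N,D_N$ if $F$ has no zero in positive integers, and otherwise fails in each of them for all large $N$.

*Proof:* We construct a specification and apply Lemma 1.

*The frame.* Begin with points $A_0,A_1,A_2,U,V$ and a line $\ell^*$. Their intended standard values are

$$A_0=(0,0),\quad A_1=(1,0),\quad A_2=(0,1),\quad U=(1,9),\quad V=(0,9),\quad \ell^*=\tfrac12.$$

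Put $e_1=A_1-A_0$ and $e_2=A_2-A_0$, and impose $e_1\prec e_2$. In any solution, each point then has unique coordinates defined by

$$p=A_0+\xi(p)e_1+\eta(p)e_2.$$

For the intended values, $\xi=x$ and $\eta=y$.

Let $\Pi$ be the parallelogram $\frac13\le\xi\le\frac23$, $1\le\eta\le2$. Its corners are virtual points. For each corner $z$, impose $z>\ell^*$, and force $z$ inside both triangles $A_0A_1U$ and $A_0A_1V$.

To do the latter, it suffices to have $\det(P-z,Q-z)>0$ for the three cyclically consecutive pairs $P,Q$ of vertices of each triangle. Impose this as $(P-z)\prec(Q-z)$ or as $(z-P)\prec(z-Q)$, whichever is true of the intended values. One of them is true, since the intended $z$ is inside both triangles and has non-integer abscissa.

The gap is $(\{A_0,A_1,U\},\{A_0,A_1,V\},\ell^*)$. The intended values satisfy it, with

$$g(x)=9x+\tfrac14,\qquad g'(x)=9(1-x)+\tfrac14.$$

*Integrality.* In every $\Gamma$-solution, $\Pi$ lies above $\ell^*$ and inside both triangles, so it contains no point of $\Gamma$. This is impossible for $\Gamma=\mathbb R^2$. Lemma 1(i) therefore gives part a, whatever conditions are added later.

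For the other grids, $\Gamma$ is a group containing $A_0,e_1,e_2$. So $\xi(\Gamma)$ is a subgroup of $\mathbb R$ containing $1$. If it contained a non-integer, it would contain some $\theta\in(0,\frac12]$, and hence a multiple of $\theta$ in $[\frac13,\frac23]$. Adding an integer multiple of $e_2$ to a grid point with this value of $\xi$ would give a grid point in $\Pi$. Therefore

$$\xi(p)\in\mathbb Z\quad\text{for every }p\in\Gamma.\tag{4}$$

*Linear conditions.* Consider a strict rational linear inequality, with a constant term allowed, in the $\xi$-coordinates of point symbols. It says that some virtual vector $w$ has positive $e_1$-component. The relation $w\prec e_2$ implies this in every solution, and is equivalent to it in the intended frame. Linear inequalities in the $\eta$-coordinates are imposed in the same way by $e_1\prec w$.

By (4), a linear equation $\Lambda=0$ in the $\xi$-coordinates, with integer coefficients, is imposed by $-1<\Lambda<1$.

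*Products.* Let $\alpha,\beta,\gamma,\delta$ be integer linear expressions in the $\xi$-coordinates, already forced to be positive. To impose $\alpha\delta<\beta\gamma$, add points $p_1,p_2,p_3,p_4$ whose $\xi$-coordinates equal $\alpha,\beta,\gamma,\delta$. Write $\eta_i=\eta(p_i)$, and impose

$$0<\eta_1<\eta_3,\qquad 0<\eta_4<\eta_2,$$

$$(p_2-A_0)\prec(p_1-A_0),\qquad (p_3-A_0)\prec(p_4-A_0).$$

These give

$$\alpha/\beta<\eta_1/\eta_2<\eta_3/\eta_4<\gamma/\delta.$$

Conversely, suppose $\alpha/\beta<\gamma/\delta$. Choose rationals $\eta_1<\eta_3$ between these ratios, $\eta_2=1$, and a rational $\eta_4$ slightly less than $1$. In the intended frame these are standard values satisfying the conditions.

For positive integers, $uv=w$ is equivalent to

$$(2w-1)\cdot1<(2u)\cdot v<(2w+1)\cdot1,$$

so it too can be imposed.

*Conclusion.* In $F=0$, move the negative terms to the right and add $1$ to both sides. Naming the intermediate results turns this equation into a finite system of equations $u=1$, $u+v=w$ and $uv=w$ in positive integers. Represent each unknown by the $\xi$-coordinate of a new point, required to be positive, and impose the system.

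Every $\Gamma$-solution yields a zero of $F$ in positive integers, so Lemma 1(i) gives part b. Every such zero yields a standard solution, so Lemma 1(ii) gives part c. ∎

*Corollary 1.* The laws of each of the three families are $\Pi^0_1$-complete, have no recursively enumerable basis, and admit no computable bound on the first failure.

*Proof:* For fixed $N$ an inequality can be tested. The lattices $T_N$ and $D_N$ are finite, and the operations of $M_N$ are effectively definable in the ordered field of reals, whose theory is decidable [Tarski, 1951]. So the non-laws are recursively enumerable.

The existence of a zero in positive integers is $\Sigma^0_1$-complete, by the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1970]. Theorem 1 therefore gives $\Pi^0_1$-completeness. A recursively enumerable basis would make the laws recursively enumerable, hence decidable. A computable bound on $N$ would also decide them. ∎

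*Theorem 2.* Validity in $L$ is $\forall\mathbb R$-complete, already for terms of depth at most seven.

*Proof:* For membership, work on $[0,1]$ and write $s$ and $t$ as binary trees. We claim that $s\le t$ fails exactly when one can attach a point in $[0,1]\times(-\infty,1]$ to each node of $s$, and a line with $\ell(0)\ge0$ and $\ell(1)\ge1$ to each node of $t$, so that:

a. The root point is strictly above the root line.

b. At a product in $s$, or a sum in $t$, both children carry the same object as their parent.

c. At a sum in $s$, the point is a convex combination of the children's points.

d. At a product in $t$, some convex combination of the children's lines is at most the parent's line at both $0$ and $1$.

e. For each variable, its points in $s$ are on or below its lines in $t$.

Suppose the inequality fails. Starting at the roots, choose each point on or under the value of its subterm, and each line on or over the value of its subterm. Condition c can be met because the region under $C+C'$ is the convex hull of the regions under $C$ and $C'$.

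For d, note that $C\cdot C'$ is the minimum of the finitely many lines extending edges of $C$ or $C'$. By the minimax theorem, a line above this minimum is above some convex combination of those lines on $[0,1]$. Group the lines according to the curve they come from. The other conditions are immediate.

Conversely, given the points and lines, assign to each variable the minimum of $1$ and its lines. This is a member of $L$. By induction, each point is on or under the value of its subterm and each line is on or over it. So the inequality fails.

Conditions a–e form an existential sentence of polynomial size. This proves membership in $\forall\mathbb R$, and hence decidability.

For hardness, use the theorem that stretchability of simple arrangements of pseudolines is $\exists\mathbb R$-complete [Mnëv, 1988; Shor, 1991]. We use its familiar formulation by points and lines (compare Kang and Müller [2012]).

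Draw the $n$ pseudolines as graphs of functions. Take a line symbol for each pseudoline and a point symbol for each of the $1+n(n+1)/2$ cells, and record whether each cell is above or below each pseudoline. Since $n$ lines have at most this many cells, any real solution has exactly the prescribed cell sign vectors. These determine the arrangement [Björner et al., 1999]. Conversely, a stretching gives a solution, once the direction from the bottom cell to the top cell is made vertical.

This specification has no gap, and its conditions are strict. A real solution can therefore be made rational, and then standard by a horizontal stretch. By Lemma 1, the associated inequality fails in $L$ exactly when the arrangement is stretchable. ∎
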